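# On the worst-case rates of posterior concentration in skew–symmetric models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rubio and Liseo proved that the independence Jeffreys prior yields a posterior distribution for skew–symmetric scale mixtures of normals. We determine how far this existence result can be strengthened into a guarantee of accuracy. Under their conditions, and when the Jeffreys prior of the skewness parameter is proper, the posterior concentrates around the true parameters at the rate $(\log n)^{-1/2}$, uniformly over the parameter space. No faster rate holds for the whole class. Given any faster rate, we construct a single three-parameter model, with normal kernel and a known skewing function arbitrarily close to the logistic one, in which no prior and no estimator attains it uniformly near symmetry. For the normal kernel and skewing functions with positive slope and Hölder smoothness $\beta>3$ near the origin, we find the worst-case rate up to a logarithmic factor. It is $n^{-\gamma}$, where $\gamma=(\beta-3)/(4\beta+2)$ for $\beta\le4$, $\gamma=(\beta-3)/(3\beta+5)$ for $4<\beta\le5$, and $\gamma=1/10$ for $\beta\ge5$. Except in the last case, the lower bounds are obtained along subsequences of sample sizes.

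## 1 Introduction

A standard way of describing asymmetric data is to multiply a symmetric density by a distribution function. Following Azzalini (1985) and Wang et al. (2004), this gives the *skew–symmetric* densities

$$
s(y;\theta)=\frac2\sigma f\left(\frac{y-\mu}\sigma\right)G\left(\lambda\frac{y-\mu}\sigma\right),\qquad \theta=(\mu,\sigma,\lambda)\in\mathbb R\times\mathbb R_+\times\mathbb R. \tag{1}
$$

The *kernel* $f$ is a symmetric density, and the *skewing function* $G$ is a cumulative distribution function (CDF) with symmetric density $g$. Both are regarded as known. We write $\phi$ for the standard normal density and $L(u)=1/(1+e^{-u})$ for the logistic CDF.

Default priors for these models go back to Liseo and Loperfido (2006). Rubio and Liseo (2014) derived the independence Jeffreys prior for general $f$ and $G$, and proved that the posterior exists when $f$ is a scale mixture of normals. They also argued that good frequentist behaviour should be expected, and supported this with simulations for the skew–logistic model. Other priors have since been proposed by Dette et al. (2018) and Rubio (2026). The existence theorem asks very little of $G$, which raises the question of what accuracy can be guaranteed at the same level of generality.

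The available results on rates come from the study of singular Fisher information. In the skew–normal model the rate at $\lambda=0$ is $n^{-1/6}$ (Chiogna, 2005). Hallin and Ley (2012, 2014) classified the singularities of smooth skew–symmetric families, and showed that the rate at $\lambda=0$ can fall to $n^{-1/8}$ but no further. To our knowledge, this is the slowest rate previously known for a model of type (1). It describes how hard it is to distinguish a skewed distribution from a symmetric one. We show that it can be much harder to distinguish a skewed distribution from its own mirror image, so that rates holding uniformly near $\lambda=0$ are slower. A similar gap between pointwise and uniform rates is known for finite mixtures (Heinrich and Kahn, 2018). Ambiguous solutions also arise in the semiparametric problem where the skewing function is unknown (Ma et al., 2005; Azzalini et al., 2010). Our lower bounds concern one fixed and known $G$.

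Section 2 shows that, in the class of Rubio and Liseo and with a proper Jeffreys prior for $\lambda$, the posterior concentrates uniformly at the rate $(\log n)^{-1/2}$. In Section 3 we construct, for each faster rate, a model of this class in which that rate is unattainable. Section 4 treats the normal kernel with $g(0)>0$, and gives the exact worst-case exponent as a function of the smoothness of $G$. This exponent never exceeds $1/10$, and it jumps from $1/18$ to $1/17$ at smoothness four. Section 5 draws consequences for credible intervals and stress–strength models, and Section 6 discusses the scope of the results. The main proofs are collected in the Appendix.

## 2 Concentration of the posterior

When $(\mu,\sigma)$ is known, the Fisher information of $\lambda$ is

$$
I(\lambda)=2\int_0^\infty x^2f(x)\frac{g(\lambda x)^2}{G(\lambda x)[1-G(\lambda x)]}\,dx .
$$

The independence Jeffreys prior is $\sigma^{-1}\pi_J(\lambda)$, with $\pi_J\propto\sqrt I$. We denote by $\Pi(\cdot\mid\mathbf y)$ the corresponding posterior, given an i.i.d. sample $\mathbf y$ of size $n$. Our assumptions are the following.

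**Condition R**

1. $f$ and $g$ are continuous symmetric densities with support $\mathbb R$, $f$ is positive, bounded and unimodal, and $I(\lambda)<\infty$ for all $\lambda$.
2. $\pi_J$ is proper.
3. $f$ is a scale mixture of normals.

R.1 is Condition S of Rubio and Liseo (2014). We list R.2 separately because their proof of it uses the finiteness of $\int u^2g^2/[G(1-G)]\,du$. Under Condition R, the posterior is proper for every sample of $n\ge2$ distinct observations (their Theorem 3).

Let $H(\theta,\theta')=\|\sqrt{s(\cdot;\theta)}-\sqrt{s(\cdot;\theta')}\|_2$ be the Hellinger distance. As in Dette et al. (2018), we measure skewness by the mass to the right of $\mu$,

$$
v(\lambda)=2\int_0^\infty f(x)G(\lambda x)\,dx ,
$$

which is an increasing homeomorphism from $\mathbb R$ onto $(0,1)$. The error in the parameters is measured by

$$
d(\theta,\theta')=\frac{|\mu'-\mu|}{\sigma}+\left|\frac{\sigma'}\sigma-1\right|+|v(\lambda')-v(\lambda)| .
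$$

We say that the posterior *concentrates uniformly at the rate* $\varepsilon_n$ if, for some constant $C$,

$$
\sup_{\theta_0}\ \mathbb E_{\theta_0}\,\Pi\{d(\theta_0,\theta)>C\varepsilon_n\mid\mathbf y\}\longrightarrow0 .
$$

Some restriction on the kernel, such as R.3, is needed for any statement of this kind.

**Remark 1.** *Conditions R.1 and R.2 do not imply that $\theta$ is identifiable, even if $f$ and $g$ are analytic and log-concave.*

**Proof.** Take $f(x)=[\phi(x-1)+\phi(x+1)]/2=e^{-1/2}\phi(x)\cosh x$ and $G=L$. Then $(\log f)''=-\tanh^2x\le0$. Since $g^2/[G(1-G)]=L'$, we have $I(\lambda)\le C\min(1,|\lambda|^{-3})$, so R.1 and R.2 hold. Finally, $2f(x)L(\pm2x)=\phi(x\mp1)$. Hence $\theta=(-1,1,2)$ and $\theta=(1,1,-2)$ both give the standard normal distribution. ∎

**Theorem 1.** *Under Condition R, the following statements hold.*

*(i) $\sup_{\theta_0}\mathbb E_{\theta_0}\Pi\{H(\theta_0,\theta)>8\sqrt{\log n/n}\mid\mathbf y\}=O(1/n)$.*

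*(ii) The model is identifiable, and there are $C,h_0>0$ such that $d(\theta,\theta')\le C[\log\{1/H(\theta,\theta')\}]^{-1/2}$ whenever $0<H(\theta,\theta')\le h_0$.*

*(iii) The posterior concentrates uniformly at the rate $(\log n)^{-1/2}$.*

**Proof.** Given in the Appendix.

The density is thus always learned at nearly the parametric rate. The rate for the parameters is much slower, but the next section shows that it is the best one valid for the whole class.

## 3 A three-parameter model with a logarithmic rate

We call $\varepsilon_n$ *attainable* in a given model if there are a constant $C$, a neighbourhood $U$ of $(0,1,0)$ and possibly randomised estimators $\hat\mu_n$ such that

$$
\limsup_{n\to\infty}\ \sup_{\theta\in U}\ \mathbb P_\theta(|\hat\mu_n-\mu|>C\varepsilon_n)<\frac12 .
$$

A draw from a posterior is a randomised estimator. Therefore, if a rate is not attainable, no posterior concentrates uniformly at that rate, even if the prior is allowed to depend on $n$.

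Our lower bounds use *mirror pairs*

$$
\theta^+=(-a,1,\lambda),\qquad\theta^-=(a,1,-\lambda),\qquad a,\lambda>0, \tag{2}
$$

for which $s(y;\theta^-)=s(-y;\theta^+)$. The total variation distance between the laws of the two samples is at most $\sqrt n\,H(\theta^+,\theta^-)$. Since the events $|\hat\mu_n+a|<a$ and $|\hat\mu_n-a|<a$ are disjoint, every estimator satisfies

$$
\max_{\theta\in\{\theta^+,\theta^-\}}\mathbb P_\theta(|\hat\mu_n-\mu|\ge a)\ge\frac{1-\sqrt n\,H(\theta^+,\theta^-)}2 . \tag{3}
$$

The skewing functions that we construct are small perturbations of $L$. For $0<\eta<1$, we say that $G$ is *$\eta$-logistic* if:

- $G$ is three times continuously differentiable, is infinitely differentiable away from $0$, and has a positive, symmetric, log-concave density;
- $G=L$ outside $[-\eta,\eta]$, and $|G^{(l)}-L^{(l)}|\le\eta$ for $0\le l\le3$;
- for $f=\phi$, the ratio of $I(\lambda)$ to its value for $G=L$ lies in $[1-\eta,1+\eta]$ for all $\lambda$.

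With $f=\phi$, any such $G$ satisfies Condition R, since $I(\lambda)\le C\min(1,|\lambda|^{-3})$.

**Theorem 2.** *Let $f=\phi$, $0<\eta<1$ and $0<\varepsilon_n=o\{(\log n)^{-1/2}\}$. There are an $\eta$-logistic CDF $G$, sample sizes $n_j\to\infty$ and mirror pairs $\theta_j^\pm=(\mp a_j,1,\pm\lambda_j)$ such that*

$$
a_j\to0,\qquad\lambda_j\sim2a_j,\qquad\frac{a_j}{\varepsilon_{n_j}}\to\infty,\qquad n_jH(\theta_j^+,\theta_j^-)^2\to0 .
$$

*In particular, by (3), the rate $\varepsilon_n$ is not attainable in this model.*

**Proof.** Given in the Appendix.

The idea comes from Remark 1, where the kernel is the average of two translates of an even function. By Theorem 1(ii), the resulting loss of identifiability cannot occur for $\phi$. However, $\phi$ is within $O(e^{-c/a^2})$ of such an average, with translations $\pm a$. Each $a$ calls for a slightly different skewing function, but only its values near the origin matter. We can therefore place the functions for a sparse sequence $a_j$ at different scales of a single $G$.

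## 4 Smooth skewing functions

For $\beta>0$, let $l$ be the largest integer strictly smaller than $\beta$. A function $F$ on an interval belongs to the Hölder class $\mathcal H^\beta$ if it has $l$ derivatives and

$$
[F]_\beta=\sup_{u\ne u'}\frac{|F^{(l)}(u)-F^{(l)}(u')|}{|u-u'|^{\beta-l}}<\infty .
$$

For example, $\mathcal H^4$ consists of the functions with a Lipschitz third derivative. By Theorem 2, no polynomial rate can be guaranteed for $\beta\le3$. For $\beta>3$, define

$$
\gamma(\beta)=\begin{cases}\dfrac{\beta-3}{4\beta+2},&3<\beta\le4,\\[2mm]\dfrac{\beta-3}{3\beta+5},&4<\beta\le5,\\[2mm]\dfrac1{10},&\beta\ge5.\end{cases}
$$

**Theorem 3.** *Let $f=\phi$, $\beta>3$ and $0<\eta<1$. There are an $\eta$-logistic CDF $G\in\mathcal H^\beta$ and mirror pairs $\theta_j^\pm=(\mp a_j,1,\pm\lambda_j)$, with $a_j\to0$ and $\lambda_j\sim2a_j$, such that*

$$
H(\theta_j^+,\theta_j^-)\le Ca_j^{1/\{2\gamma(\beta)\}} .
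$$

*In this model no rate $o(n^{-\gamma(\beta)})$ is attainable. For $\beta\ge5$ one can take $G=L$, and such pairs then exist for all small $a$.*

**Proof.** Given in the Appendix.

The following result shows that these exponents are exact.

**Theorem 4.** *Let $f=\phi$ and suppose that Condition R holds, that $g(0)>0$, and that $G\in\mathcal H^\beta$ on a neighbourhood of $0$, with $\beta>3$. There are $C,h_0>0$ such that*

$$
d(\theta,\theta')\le CH(\theta,\theta')^{2\gamma(\beta)}\qquad\text{whenever }H(\theta,\theta')\le h_0 .
$$

*Consequently, the posterior concentrates uniformly at the rate $(\log n/n)^{\gamma(\beta)}$.*

**Proof.** Given in the Appendix.

The threshold between logarithmic and polynomial rates is therefore at exactly three derivatives. Among smooth skewing functions, the worst case is the closed-form density $2\phi(x)L(\lambda x)$ considered by Nadarajah and Kotz (2003). Its uniform rate is $n^{-1/10}$, up to a logarithmic factor.

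The jump at $\beta=4$ can be explained as follows. The ideal skewing function for a shift $a$ has log-odds whose third derivative at $0$ is of order $a^2$. A fixed $G$ that serves infinitely many $a$ must have this derivative equal to zero. In $\mathcal H^\beta$, the necessary correction occupies a window of width $a^{(5-\beta)/(\beta-3)}$ on the scale of the data. When $\beta\le4$, this window fits between the two locations $\pm a$. The correction can then be repeated with alternating signs, and its effects on the two densities almost cancel.

## 5 Applications

### 5.1 Credible intervals and the direction of skewness

Simulation studies of default priors usually report the coverage of credible intervals. In the model of Theorem 2, correct coverage forces the intervals to be long.

**Corollary 1.** *In the model of Theorem 2, take samples of size $n_j$ from $\theta_j^+$.*

*(i) Any interval for $\mu$ with coverage at least $0.95$ at both $\theta_j^+$ and $\theta_j^-$ has length at least $2a_j$ with probability at least $0.9-o(1)$.*

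*(ii) Under the independence Jeffreys prior, the expected posterior probability that $\lambda$ has the wrong sign tends to $1/2$.*

**Proof.** The laws of the sample under $\theta_j^\pm$ differ by $o(1)$ in total variation. The interval therefore contains both $-a_j$ and $a_j$ with probability at least $0.9-o(1)$. Since $\pi_J$ is symmetric, reflecting the data gives

$$
\mathbb E_{\theta_j^+}\Pi(\lambda<0\mid\mathbf y)=\mathbb E_{\theta_j^-}\Pi(\lambda>0\mid\mathbf y)=\mathbb E_{\theta_j^+}\Pi(\lambda>0\mid\mathbf y)+o(1).
$$

The first and last expectations sum to one. ∎

### 5.2 Stress–strength models

Rubio and Liseo (2014) use (1) for the difference of two measurements, and estimate the probability that this difference is negative. The values of this probability under $\theta$ and $\theta_0$ differ by at most $H(\theta_0,\theta)$. By Theorem 1(i), its posterior concentrates at the rate $\sqrt{\log n/n}$, uniformly in $\theta_0$, in every model satisfying Condition R. This application is therefore unaffected by our lower bounds.

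## 6 Discussion

Under Condition R, the existence of the posterior can be strengthened to uniform concentration at the rate $(\log n)^{-1/2}$, and to no faster rate valid for all models. For the normal kernel with $g(0)>0$, the independence Jeffreys prior also attains the worst-case optimal rate in each Hölder class with $\beta>3$, up to a logarithmic factor. The upper bounds use only that the prior of $\lambda$ is proper and bounded below by a multiple of $v'$. They therefore hold also for the total variation prior $v'(\lambda)$ of Dette et al. (2018).

The lower bounds concern uniformity near symmetry, and so they do not contradict the pointwise rates of Hallin and Ley (2014). They describe the worst member of each class, and particular models can behave better. In Theorem 2, the function $G$ depends on the rate to be excluded. We have not determined whether the logarithmic factor in Theorem 4 can be removed, nor the exact rates for kernels other than the normal.

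## Appendix

Throughout, $c$ and $C$ are positive constants that may change from line to line, and $Z$ is a standard normal variable. We write $\mathrm{TV}$ for the total variation distance between the laws of one observation, so that $\mathrm{TV}\le H$. Since $G(u)+G(-u)=1$,

$$
s(\mu+x;\theta)+s(\mu-x;\theta)=\frac2\sigma f\left(\frac x\sigma\right). \tag{4}
$$

In particular, $|Y-\mu|/\sigma$ is distributed as $|X|$, where $X$ has density $f$.

### Proof of Theorem 1

**(i)** We use the testing method of Le Cam (1973); see also Ghosal et al. (2000). By equivariance we may take $\theta_0=(0,1,\lambda_0)$. No constant below depends on $\lambda_0$.

Let $\nu$ be the prior measure. Let $N$ be a set with $0<\nu(N)<\infty$ on which $\mathrm{TV}(\theta_0,\theta)\le n^{-2}$. For any set $A$ of parameters and any event $\mathcal E$,

$$
\mathbb E_{\theta_0}\Pi(A\mid\mathbf y)\le\mathbb P_{\theta_0}(\mathcal E^c)+\frac1n+\frac1{\nu(N)}\int_A\mathbb P_\theta(\mathcal E)\,d\nu(\theta). \tag{5}
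$$

Indeed, in the expectation of $1_{\mathcal E}\Pi(A\mid\mathbf y)$ we may replace $\mathbb P_{\theta_0}$ by $\nu(N)^{-1}\int_N\mathbb P_\theta\,d\nu$ at a cost of at most $1/n$. The density of this mixture is at most the marginal likelihood divided by $\nu(N)$, which gives (5).

*Parameters outside a compact set.* Let $J_1=\{|y|\le1\}$, $J_2=\{2\le|y|\le3\}$ and $\omega=\frac12\min_i\int_{J_i}f$. Let $\mathcal E_1$ be the event that each $J_i$ contains at least $\omega n$ observations. By (4) and Hoeffding's inequality, $\mathbb P_{\theta_0}(\mathcal E_1^c)\le2e^{-2n\omega^2}$. Summing over the allocations of the observations to $J_1$, $J_2$ and the rest of the line gives

$$
\mathbb P_\theta(\mathcal E_1)\le3^nW(\mu,\sigma)^{\omega n},\qquad W(\mu,\sigma)=4\,\mathbb P(\mu+\sigma X\in J_1)\,\mathbb P(\mu+\sigma X\in J_2).
$$

The substitution $x_i=(y_i-\mu)/\sigma$ shows that

$$
\iint\sigma^{-3}f\left(\frac{y_1-\mu}\sigma\right)f\left(\frac{y_2-\mu}\sigma\right)d\mu\,d\sigma=\frac1{2|y_1-y_2|},
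$$

so $W$ is $\nu$-integrable. Since $J_1$ and $J_2$ are bounded and separated, $W\to0$ uniformly in $\mu$ as $\sigma\to0$ or $\sigma\to\infty$. It also tends to zero as $|\mu|\to\infty$ with $\sigma$ bounded. Choose a compact rectangle $K\subset\mathbb R\times\mathbb R_+$, with $(0,1)$ in its interior, outside which $W\le9^{-1/\omega}$. For $\omega n\ge1$,

$$
\int_{K^c\times\mathbb R}\mathbb P_\theta(\mathcal E_1)\,d\nu\le C3^{-n}. \tag{6}
$$

*Prior mass.* Since $f$ is bounded and unimodal, the derivative of $2f(x)G(\lambda x)$ satisfies

$$
\int(1+|x|)\left|\frac{d}{dx}\{2f(x)G(\lambda x)\}\right|dx\le2\int(1+|x|)|f'(x)|\,dx+2\sup_x(1+|x|)f(x)<\infty .
$$

Thus the $L^1$ norms of $\partial_\mu s$ and $\partial_\sigma s$ are bounded on $K\times\mathbb R$. Changing $\lambda$ alone changes the density with constant sign on each side of $\mu$. Hence, on $K\times\mathbb R$,

$$
\mathrm{TV}(\theta,\theta')\le C(|\mu-\mu'|+|\sigma-\sigma'|)+|v(\lambda)-v(\lambda')| . \tag{7}
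$$

The function $v$ is absolutely continuous, and the Cauchy–Schwarz inequality gives

$$
v'(\lambda)=2\int_0^\infty xf(x)g(\lambda x)\,dx\le\tfrac12\sqrt{I(\lambda)} .
$$

In the coordinates $(\mu,\sigma,v)$, the prior density is therefore bounded below on $K\times(0,1)$. By (7), we can choose $N$ with $\nu(N)\ge cn^{-6}$.

*The remaining parameters.* Let $\delta=8\sqrt{\log n/n}$ and $A=\{\theta:H(\theta_0,\theta)>\delta\}$. By (7), the set $A\cap(K\times\mathbb R)$ contains an $n^{-8}$-net, for $\mathrm{TV}$, with at most $Cn^{24}$ points. Let $\mathcal E_2$ be the event that the likelihood at $\theta_0$ exceeds the likelihood at every point of the net. Each of these likelihood ratio tests has both error probabilities at most $(1-\delta^2/2)^n\le n^{-32}$. It follows that

$$
\mathbb P_{\theta_0}(\mathcal E_2^c)\le Cn^{-8},\qquad\mathbb P_\theta(\mathcal E_2)\le n^{-32}+n^{-7}\quad\text{for }\theta\in A\cap(K\times\mathbb R).
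$$

Since $\nu(K\times\mathbb R)<\infty$, the result follows from (5) and (6), with $\mathcal E=\mathcal E_1\cap\mathcal E_2$.

**(ii)** The real part of the characteristic function of $Y-\mu$ does not depend on the skewing function, a fact used for estimation by Potgieter and Genton (2013). By R.3, the characteristic function of $f$ is $\hat f(t)=\mathbb Ee^{-Vt^2/2}$ for a positive random variable $V$. If $V_0$ is a median of $V$, then $\hat f(t)\ge\frac12e^{-V_0t^2/2}>0$.

Take $(\mu,\sigma)=(0,1)$, and write $\Delta=|\mu'|$ and $H=H(\theta,\theta')$. If $\Delta>0$, put $t=\pi/\Delta$. Then $\cos(ty)=-\cos\{t(y-\mu')\}$, and (4) gives

$$
2H\ge\mathbb E_\theta\cos(tY)-\mathbb E_{\theta'}\cos(tY)=\hat f(t)+\hat f(\sigma't)\ge\tfrac12e^{-V_0\pi^2/(2\Delta^2)} .
$$

Thus $\Delta=0$ if $H=0$, and $\Delta\le C\{\log(1/H)\}^{-1/2}$ for small $H>0$.

Let $Q$ be the CDF of $|X|$. Comparing the probabilities of $|Y-\mu'|\le\sigma'$ under $\theta$ and $\theta'$ gives

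$$
Q(\sigma'-\Delta)-H\le Q(1)\le Q(\sigma'+\Delta)+H .
$$

Since $Q$ has a positive continuous derivative near $1$, we get $|\sigma'-1|\le\Delta+CH$ for small $H$. Comparing the probabilities of $Y>\mu'$ gives $|v(\lambda')-v(\lambda)|\le H+2f(0)\Delta$. Hence, for small $H$,

$$
d(\theta,\theta')\le C(\Delta+H),\qquad\Delta=|\mu'-\mu|/\sigma . \tag{8}
$$

This proves (ii), and (iii) follows from (i) and (ii). ∎

### Proof of Theorem 2

The construction exploits the fast decay of the Gaussian characteristic function, as do lower bounds in deconvolution (Carroll and Hall, 1988). Combining countably many hard instances into one is a device familiar from density estimation (Devroye, 1983).

*Step 1: the normal density is almost an average of two translates.* For small $a>0$, put $b=\pi/(2a)$ and

$$
k(x)=\frac1{2a}\int_{-b}^b\frac{\phi(x+\mathrm it)}{\cosh(bt)}\,dt,\qquad\tilde f(x)=\frac{k(x-a)+k(x+a)}2 .
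$$

Integrate $z\mapsto\phi(x+z)/\sin(bz)$ around the rectangle $|\operatorname{Re}z|\le a$, $|\operatorname{Im}z|\le b$. The only pole inside is $z=0$, so the integral equals $4a\mathrm i\,\phi(x)$. The vertical sides contribute $4a\mathrm i\,\tilde f(x)$. The horizontal sides have total length $4a$, and on them $|\sin(bz)|\ge\sinh(b^2)$ and $|\phi(x+z)|\le\phi(x)e^{a|x|+b^2/2}$. Therefore

$$
\left|\frac{\tilde f(x)}{\phi(x)}-1\right|\le Ce^{-\pi^2/(8a^2)},\qquad|x|\le1/a . \tag{9}
$$

The substitution $t=az$ gives $k(x)=\phi(x)M_a(ax)$, where

$$
M_a(u)=\int_{|z|\le\pi/(2a^2)}\frac{e^{a^2z^2/2}\cos(uz)}{2\cosh(\pi z/2)}\,dz .
$$

In particular, $k$ is real and even. On the range of integration, $e^{a^2z^2/2}\le e^{\pi|z|/4}$. By dominated convergence, as $a\to0$,

$$
M_a(u)\longrightarrow\int_{\mathbb R}\frac{\cos(uz)}{2\cosh(\pi z/2)}\,dz=\operatorname{sech}u
$$

uniformly, together with each derivative. For small $a$, the function $M_a$ is thus positive on $[-2,2]$, and the first six derivatives of $\log M_a$ are bounded there uniformly in $a$. For $|x|\le1/a$, define

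$$
\ell_a(x)=\log\frac{k(x-a)}{k(x+a)}=2ax+e_a(ax),\qquad e_a(u)=\log\frac{M_a(u-a^2)}{M_a(u+a^2)} .
$$

The function $e_a$ is odd, and its derivatives of order at most five are $O(a^2)$ on $[-1,1]$.

Put $\lambda_a=\ell_a'(0)=2a+O(a^3)$. Define $\rho_a^0(u)=\ell_a(u/\lambda_a)-u$ for $|u|\le1$, and $\rho_a^0(u)=0$ otherwise. This function is odd and smooth on $[-1,1]$, and it vanishes at $0$ together with its first two derivatives. Hence

$$
|(\rho_a^0)^{(l)}(u)|\le Ca^2|u|^{\max(3-l,0)},\qquad|u|\le1,\quad0\le l\le5 . \tag{10}
$$

*Step 2: distances between mirror pairs.* For an odd measurable function $\rho$, formula (1) with $f=\phi$ and $G(u)=L\{u+\rho(u)\}$ defines a density, whether or not $G$ is monotone. Let $h(a,\rho)$ be the Hellinger distance of the pair (2) with $\lambda=\lambda_a$. Since $\sqrt L$ takes values in $[0,1]$ and is $1$-Lipschitz, the triangle inequality gives

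$$
|h(a,\rho)-h(a,\bar\rho)|\le3\left[\mathbb E\min\{1,|\rho(\lambda_aZ)-\bar\rho(\lambda_aZ)|^2\}\right]^{1/2}. \tag{11}
$$

Let $x_a=1/\lambda_a$. Suppose that $k_*$ is even and positive on $[-x_a-a,x_a+a]$, and that

$$
\lambda_ax+\rho(\lambda_ax)=\log\frac{k_*(x-a)}{k_*(x+a)},\qquad|x|\le x_a . \tag{12}
$$

Put $f_*(x)=[k_*(x-a)+k_*(x+a)]/2$. For $|y|\le x_a-a$, we have

$$
s(y;\theta^+)=2\phi(y+a)G\{\lambda_a(y+a)\},\qquad k_*(y)=2f_*(y+a)G\{\lambda_a(y+a)\}.
$$

On this interval, the squared $L^2$ distance between $\sqrt{s(\cdot;\theta^+)}$ and $\sqrt{k_*}$ is therefore at most $2\int_{-x_a}^{x_a}(\sqrt{f_*}-\sqrt\phi)^2$. The same bound holds for $\theta^-$, because $k_*$ is even. Outside the interval, each density has mass at most $\mathbb P(|Z|>x_a-2a)$. Thus

$$
h(a,\rho)^2\le8\int_{-x_a}^{x_a}\left(\frac{f_*}\phi-1\right)^2\phi\,dx+2\,\mathbb P(|Z|>x_a-2a). \tag{13}
$$

Taking $k_*=k$ and using (9), we obtain

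$$
h(a,\rho_a^0)\le Ce^{-c/a^2}. \tag{14}
$$

*Step 3: gluing.* We state this step for $3\le\beta\le5$, as it will be used again. Let $\rho_a$ be odd functions, smooth on $[-1,1]$, whose derivatives of all orders $0\le l<\beta$ vanish at $0$, and with $[\rho_a]_\beta\le K_a$ on $[-1,1]$. Fix a smooth even function $\chi$, with values in $[0,1]$, equal to $1$ on $[-1,1]$ and to $0$ outside $(-2,2)$. Given numbers $a_j$ and radii $r_j$, with $r_1\le\eta/2$ and $r_{j+1}\le r_j/4$, put

$$
\chi_j(u)=\chi(u/r_j)-\chi(u/r_{j+1}),\qquad\rho=\sum_{j\ge1}\chi_j\rho_{a_j},\qquad G(u)=L\{u+\rho(u)\}. \tag{15}
$$

At most two terms are nonzero near any $u\ne0$. The function $\rho$ is odd, smooth away from $0$, and zero outside $[-\eta,\eta]$. It equals $\rho_{a_j}$ for $2r_{j+1}\le|u|\le r_j$, so (11) gives

$$
h(a_j,\rho)\le h(a_j,\rho_{a_j})+3\left[\mathbb P(\lambda_{a_j}|Z|>r_j)+\mathbb P(\lambda_{a_j}|Z|<2r_{j+1})\right]^{1/2}. \tag{16}
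$$

For $r\le1/2$, Taylor's formula shows that $u\mapsto r^{-\beta}\rho_a(ru)$, its derivatives of order less than $\beta$, and its seminorm $[\cdot]_\beta$ are $O(K_a)$ on $[-2,2]$. Multiplying by $\chi$ and scaling back, we get

$$
[\chi_j\rho_{a_j}]_\beta\le CK_{a_j},\qquad\sup_u|(\chi_j\rho_{a_j})^{(l)}(u)|\le CK_{a_j}r_j^{\beta-l}\quad(0\le l<\beta). \tag{17}
$$

If $\rho$ is three times continuously differentiable with sufficiently small $C^3$ norm, then $G$ is $\eta$-logistic. Indeed,

$$
g=L'(u+\rho)(1+\rho'),\qquad\frac{g^2}{G(1-G)}=L'(u+\rho)(1+\rho')^2 ,
$$

so both functions equal $L'(u)\{1+O(\|\rho\|_{C^1})\}$. Moreover, $(\log g)''$ equals $-2L'(u)$ outside $[-1,1]$, and differs from it by $O(\|\rho\|_{C^3})$ inside.

*Step 4: choice of the sequences.* Use Step 3 with $\beta=3$ and $\rho_a=\rho_a^0$, so that $K_a=Ca^2$ by (10). Choose $\bar\varepsilon_n=o\{(\log n)^{-1/2}\}$ with $\bar\varepsilon_n/\varepsilon_n\to\infty$. Then $n\exp(-c/\bar\varepsilon_n^2)\to0$ for every $c>0$.

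Fix a small $a_0>0$ and take $r_1=\eta/2$. Given $r_j$, choose $n_j>n_{j-1}$ so large that $a_j=\bar\varepsilon_{n_j}$ satisfies

$$
a_j\le2^{-j}a_0,\qquad n_jh(a_j,\rho_{a_j}^0)^2\le1/j,\qquad n_j\mathbb P(\lambda_{a_j}|Z|>r_j)\le1/j .
$$

This is possible by (14) and the Gaussian tail bound. Next choose $r_{j+1}\le r_j/4$ with $n_j\mathbb P(\lambda_{a_j}|Z|<2r_{j+1})\le1/j$. By (16), $n_jh(a_j,\rho)^2\to0$.

Each term of the series (15) is smooth, with $C^3$ norm at most $Ca_j^2$ by (17). The series therefore converges in $C^3$, and its sum has norm $O(a_0^2)$. For small $a_0$, the function $G$ is $\eta$-logistic. ∎

### Proof of Theorem 3

Put $m=1/\{2\gamma(\beta)\}$, that is,

$$
m=2+\frac7{\beta-3}\quad(3<\beta\le4),\qquad m=\frac32+\frac7{\beta-3}\quad(4<\beta\le5),\qquad m=5\quad(\beta\ge5). \tag{18}
$$

We keep the notation of the previous proof. By (10), (11) and (14), $h(a,0)\le Ca^5$. This gives the required pairs for $G=L$ and $\beta\ge5$.

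For $3<\beta<5$, put $\tau=a^{2/(\beta-3)}/4$ and $B(u)=\rho_a^0(u)\chi(u/\tau)$. The function $B$ is odd and supported in $[-2\tau,2\tau]$. By (10),

$$
\sup_u|B^{(l)}(u)|\le Ca^2\tau^{3-l}\le C\tau^{\beta-l},\qquad0\le l\le5 . \tag{19}
$$

Any function satisfying (19) has $[\cdot]_\beta\le C$, as one sees by treating $|u-u'|\le\tau$ and $|u-u'|>\tau$ separately. We now construct odd functions $\rho_a$, smooth on $[-1,1]$ and vanishing near $0$, such that

$$
[\rho_a]_\beta\le C\ \text{ on }[-1,1],\qquad h(a,\rho_a)\le Ca^m. \tag{20}
$$

*The case $4<\beta<5$.* Take $\rho_a=\rho_a^0-B$. Since

$$
\mathbb EB(\lambda_aZ)^2\le C(a^2\tau^3)^2\,\frac\tau a\le Ca^{2m},
$$

(20) follows from (10), (11), (14) and (19).

*The case $3<\beta\le4$.* Define

$$
\zeta(x)=-\frac12\sum_{l\in\mathbb Z}(-1)^lB\{\lambda_a(x-2la)\},\qquad\rho_a(u)=\rho_a^0(u)+2\zeta(u/\lambda_a).
$$

Now $2\tau/\lambda_a\le a/2$, so the terms of the sum have disjoint supports. Consequently $\rho_a$ vanishes on $[-\tau,\tau]$, the function $\zeta(\cdot/\lambda_a)$ satisfies (19), and $[\rho_a]_\beta\le C$ on $[-1,1]$.

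The function $\zeta$ is odd, and $\zeta(x+2a)=-\zeta(x)$. It follows that $k_*(y)=k(y)e^{\zeta(y+a)}$ is even and that $k_*(x\mp a)=k(x\mp a)e^{\pm\zeta(x)}$. Thus (12) holds for $\rho_a$. For $|x|\le x_a$, using $|\ell_a(x)|\le Ca|x|$ and $|\zeta|\le a$, we get

$$
\frac{f_*(x)}{\tilde f(x)}=\cosh\zeta(x)+\tanh\{\ell_a(x)/2\}\sinh\zeta(x)=1+O\{a(1+|x|)|\zeta(x)|\}.
$$

The support of $\zeta$ lies in intervals of length $O(\tau/a)$ centred at the points $2la$. Hence

$$
\mathbb E\{(1+|Z|)^2\zeta(Z)^2\}\le C(a^2\tau^3)^2\,\frac\tau{a^2}.
$$

By (9) and (13), $h(a,\rho_a)^2\le Ca^4\tau^7+Ce^{-c/a^2}\le Ca^{2m}$. This proves (20).

*Conclusion.* Apply the construction (15). Given $r_j$, choose $a_j\le2^{-j}$ so small that $\mathbb P(\lambda_{a_j}|Z|>r_j)\le a_j^{2m}$. Then choose $r_{j+1}\le r_j/4$ with $\mathbb P(\lambda_{a_j}|Z|<2r_{j+1})\le a_j^{2m}$. By (16) and (20), $h(a_j,\rho)\le Ca_j^m$.

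By (17), the series (15) can be differentiated termwise to every order $l<\beta$, and $\|\rho\|_{C^3}\le Cr_1^{\beta-3}$. At most four terms contribute to a Hölder quotient at two given points, so $[\rho]_\beta\le C$. For small $r_1$, the function $G$ is therefore $\eta$-logistic and belongs to $\mathcal H^\beta$.

Finally, for any $\beta>3$, let $\varepsilon_n=o(n^{-\gamma(\beta)})$ and $\delta>0$. With $n_j=\lfloor\delta a_j^{-2m}\rfloor$ we have $\varepsilon_{n_j}=o(a_j)$, while the right-hand side of (3) is at least $(1-C\sqrt\delta)/2$. Since $\delta$ is arbitrary, $\varepsilon_n$ is not attainable. ∎

### Proof of Theorem 4

The statement about the posterior follows from the inequality and Theorem 1(i). To prove the inequality we may assume that $\beta\le5$. Let $m\ge5$ be as in (18).

We use a standard interpolation inequality. If $F\in\mathcal H^\alpha$ on an interval $J$ of length $w$, then, for integers $0\le l<\alpha$,

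$$
\sup_J|F^{(l)}|\le C_\alpha\left(w^{-l-1/2}\|F\|_{L^2(J)}+w^{\alpha-l}[F]_\alpha\right). \tag{21}
$$

For $w=1$ this follows from Taylor's formula and the equivalence of norms on polynomials of bounded degree. The general case follows by scaling.

Suppose that the inequality of the theorem fails. By (8), there is a sequence of pairs $(\theta,\theta')$ with

$$
H\to0,\qquad\Delta>0,\qquad H=o(\Delta^m). \tag{22}
$$

All limits below are taken along this sequence or a subsequence. By Theorem 1(ii), $\Delta\to0$ and $\sigma'/\sigma\to1$. Exchanging $\theta$ and $\theta'$ if necessary, and then translating, rescaling and possibly reflecting the data, we may assume that

$$
\theta=(0,1,\lambda),\qquad\theta'=(\Delta,\sigma',\lambda'),\qquad|\kappa|\le|\lambda|,\quad\text{where }\kappa=\lambda'/\sigma'.
$$

By (8), $\sigma'-1=O(\Delta)$. Write $p=s(\cdot;\theta)$, $q=s(\cdot;\theta')$ and $T=2G-1$.

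*Step 1: $\lambda\to0$.* Otherwise, along a subsequence, $T(\lambda x)$ converges pointwise to a bounded odd function $T_*(x)$ that is nonzero for $x\ne0$, and $(\sigma'-1)/\Delta$ converges to some $\xi\in\mathbb R$. Comparing the expectations of $\cos\{t(Y-\Delta)\}$ under $p$ and $q$ gives

$$
e^{-t^2/2}\cos(t\Delta)+\sin(t\Delta)\int\sin(tx)T(\lambda x)\phi(x)\,dx=e^{-\sigma'^2t^2/2}+O(H).
$$

Subtract $e^{-t^2/2}$, divide by $t\Delta$ and pass to the limit. We obtain $\int\sin(tx)T_*(x)\phi(x)\,dx=-\xi te^{-t^2/2}$ for all $t$. Hence $T_*(x)=-\xi x$ almost everywhere, which is impossible.

*Step 2: the size of $\Delta$.* Put $\psi=\log G$, $t_1=T'(0)=2g(0)>0$ and $t_3=T'''(0)$. Then $\psi'(0)=t_1$ and $\psi'''(0)=t_3+2t_1^3$. Consider

$$
F(y)=\log\frac{p(y)}{q(y)}=\log\sigma'-\frac{y^2}2+\frac{(y-\Delta)^2}{2\sigma'^2}+\psi(\lambda y)-\psi\{\kappa(y-\Delta)\}.
$$

On $[-1,1]$, both densities are bounded away from zero. On this interval we therefore have $\|F\|_{L^2}=O(H)$ and $[F]_\beta=O(|\lambda|^\beta)$. By (21) with $w=\Delta$,

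$$
|F'(0)|\le C(\Delta^{-3/2}H+\Delta^{\beta-1})=o(\Delta).
$$

On the other hand, direct differentiation gives $F'(0)=t_1(\lambda-\kappa)-\Delta\{1+o(1)\}$. Since $|\kappa|\le|\lambda|$, it follows that

$$
\Delta\sim t_1(\lambda-\kappa),\qquad\lambda>0,\qquad\Delta=O(\lambda). \tag{23}
$$

We shall also need the identity

$$
\{\log(1+S)\}^{(4)}=\frac{S^{(4)}}{1+S}-\frac{4S'S'''+3S''^2}{(1+S)^2}+\frac{12S'^2S''}{(1+S)^3}-\frac{6S'^4}{(1+S)^4}. \tag{24}
$$

*Step 3: the case where $\psi'''(0)\ne0$ or $\beta>4$.* We claim that

$$
\sup_{[-1,1]}|F'''|\ge c\lambda^4\Delta . \tag{25}
$$

If $\psi'''(0)\ne0$, take $y_0=-\kappa\Delta/(\lambda-\kappa)$, which tends to zero by (23). Then $\lambda y_0=\kappa(y_0-\Delta)$, so $F'''(y_0)=(\lambda^3-\kappa^3)\psi'''(\lambda y_0)$. The claim follows from $\lambda^3-\kappa^3\ge\frac34\lambda^2(\lambda-\kappa)$ and (23).

If $\psi'''(0)=0$ and $\beta>4$, then $t_3=-2t_1^3$. Since $T$ is odd, (24) gives $\psi^{(4)}(0)=-4t_1t_3-6t_1^4=2t_1^4$. Hence $F'''(\Delta)=\lambda^3\psi'''(\lambda\Delta)\sim2t_1^4\lambda^4\Delta$, and the claim follows again.

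By (21) and (25), for every $0<w\le1$,

$$
c\lambda^4\Delta\le C(w^{-7/2}H+w^{\beta-3}\lambda^\beta). \tag{26}
$$

Choose $w$ by $w^{\beta-3}=c_1\lambda^{4-\beta}\Delta$, with a small constant $c_1$. Then $w\le1$, because $\Delta=O(\lambda)$ and $\beta\le5$. The last term of (26) can be absorbed into the left-hand side, and we obtain

$$
H\ge c\lambda^4\Delta w^{7/2}\ge c\,\lambda^{\frac12+\frac7{2(\beta-3)}}\Delta^{1+\frac7{2(\beta-3)}}\ge c\,\Delta^{\frac32+\frac7{\beta-3}}. \tag{27}
$$

This contradicts (22).

*Step 4: the case where $\psi'''(0)=0$ and $\beta\le4$.* Here $m\ge9$. We first show that $p$ and $q$ are close to a smooth function that does not involve $G$.

Put $D=p-q$ and $\phi_{\sigma'}(y)=\phi(y/\sigma')/\sigma'$. By (4),

$$
p(y)+p(-y)=2\phi(y),\qquad q(y+2\Delta)+q(-y)=2\phi_{\sigma'}(y+\Delta).
$$

Subtracting these identities gives

$$
p(y)-p(y+2\Delta)=2\phi(y)-2\phi_{\sigma'}(y+\Delta)-D(y+2\Delta)-D(-y).
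$$

Replace $y$ by $y+2j\Delta$ and sum over $j\ge0$. With

$$
\bar p(y)=2\sum_{j\ge0}\left[\phi(y+2j\Delta)-\phi_{\sigma'}\{y+(2j+1)\Delta\}\right],
$$

we get

$$
\bar p(y)-p(y)=\sum_{j\ge0}\left[D\{y+2(j+1)\Delta\}+D(-y-2j\Delta)\right]. \tag{28}
$$

Since $\sigma'-1=O(\Delta)$, the $l$th derivative of the $j$th term of $\bar p$ is bounded by $C_l\Delta e^{-j\Delta}$ on $[-1,1]$. Each derivative of $\bar p$ is therefore bounded on $[-1,1]$, uniformly along the sequence.

Write $D=(\sqrt p-\sqrt q)(\sqrt p+\sqrt q)$. As $p\le2\phi$ and $q\le2\phi_{\sigma'}(\cdot-\Delta)$, the sum of $(\sqrt p+\sqrt q)^2$ over any arithmetic progression of step $2\Delta$ is at most $C/\Delta$. Apply the Cauchy–Schwarz inequality to (28), and integrate over an interval $J$ of length $2\Delta$. The translates of $J$ by multiples of $2\Delta$ do not overlap, so

$$
\|\bar p-p\|_{L^2(J)}\le CH/\sqrt\Delta . \tag{29}
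$$

Covering $[-1,1]$ with $O(1/\Delta)$ such intervals gives $\|\bar p-p\|_{L^2[-1,1]}\le CH/\Delta=O(\lambda^8)$.

Next we compute the fourth derivative of $\log\bar p$. Let $S=\bar p/\phi-1$. On $[-1,1]$, the function $p/\phi-1$ is odd and equals

$$
T(\lambda y)=t_1\lambda y+t_3\lambda^3y^3/6+O(\lambda^\beta).
$$

Hence $R(y)=S(y)-t_1\lambda y-t_3\lambda^3y^3/6$ has $L^2[-1,1]$ norm $O(\lambda^\beta)$, and the even part of $S$ has norm $O(\lambda^8)$. Both functions have uniformly bounded derivatives of each order. Apply (21) to them with $w=\lambda^\epsilon$, choosing first $\epsilon>0$ small and then $\alpha$ large. Since $\beta>3$, this gives

$$
\sup_{[-1,1]}|R^{(l)}|=o(\lambda^3)\quad(0\le l\le5),\qquad S^{(4)}(0)=o(\lambda^4).
$$

Recall that $\Delta=O(\lambda)$ and note that $S^{(5)}=R^{(5)}$. Uniformly on $[0,\Delta]$, we thus have

$$
S=o(1),\quad S'=\{t_1+o(1)\}\lambda,\quad S''=o(\lambda^2),\quad S'''=\{t_3+o(1)\}\lambda^3,\quad S^{(4)}=o(\lambda^4).
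$$

Using (24) and $t_3=-2t_1^3$, we conclude that

$$
(\log\bar p)^{(4)}=\{2t_1^4+o(1)\}\lambda^4\qquad\text{uniformly on }[0,\Delta]. \tag{30}
$$

It follows that $|(\log\bar p)'''|\ge c\lambda^4\Delta$ at one of the points $0$ and $\Delta$. However, $\psi'''(0)=0$ implies that $(\log p)'''(0)=(\log q)'''(\Delta)=0$. One of the functions $\log(\bar p/p)$ and $\log(\bar p/q)$, which we call $\bar F$, therefore satisfies

$$
\sup_{[0,\Delta]}|\bar F'''|\ge c\lambda^4\Delta .
$$

On $[0,\Delta]$, the functions $p$, $q$ and $\bar p$ are bounded away from zero. By (29) and $\|p-q\|_2\le CH$, we have $\|\bar F\|_{L^2[0,\Delta]}\le CH/\sqrt\Delta$. By (30) and $\beta\le4$, we also have $[\bar F]_\beta\le C\lambda^\beta$ on this interval.

Thus (26) holds for every $w\le\Delta$, with $H$ replaced by $H/\sqrt\Delta$. The value of $w$ chosen in Step 3 is admissible, because $\beta\le4$ gives $w\le\Delta^{1/(\beta-3)}\le\Delta$. As in (27), we obtain

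$$
H\ge c\sqrt\Delta\;\Delta^{\frac32+\frac7{\beta-3}}=c\Delta^m ,
$$

which contradicts (22). ∎
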